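# Local convergence of TR1 and adjoint Broyden updates at singular roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a simple singular root, Newton's method converges linearly with factor 1/2, whereas the classical factor for Broyden's method is 0.618. We prove that the TR1 update, started with the exact Jacobian, attains Newton's factor on a starlike domain of density one. The cheaper variant that takes the residual as adjoint direction behaves differently. Suppose that the second derivative in the null direction is orthogonal to the range of the Jacobian, and that the values of the second derivative are not all parallel. Then, on a subset of relative density one of a cone around the null space, this variant converges with factor 0.5436…, the reciprocal of the tribonacci constant. For deviations from orthogonality up to arctan(1/2), the rate is governed by an explicit cubic. For larger null spaces, both updates reproduce Newton's iterates on systems such as Powell's singular function, but a cubic term can destroy this agreement for the TR1 update.

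**Keywords:** nonlinear equations, singular Jacobian, quasi-Newton methods, adjoint based update, rate of convergence

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be smooth with $F(x_*)=0$. At turning points, and wherever two solutions coalesce, the Jacobian $F'(x_*)$ is singular. The most common case is the *simple singular root*, where the null space is a line and the second derivative along it lies outside the range of $F'(x_*)$.

Newton's method converges to such a root q-linearly with factor $1/2$ [Red78, DK80], and it does so from a starlike domain of density one [Gri80]. The known rates of methods that avoid new Jacobians are worse. Freezing the Jacobian gives sublinear convergence [DK83]. For Broyden's update, Decker and Kelley [DK85] obtained the factor $(\sqrt5-1)/2$, for starting points in a cone around the null space and initial matrices close to $F'(x_0)$. Mannel [Man21] enlarged this cone to a domain of density one by a preceding Newton-like step, after which the matrix is initialized afresh. Further quasi-Newton schemes for singular problems are tested in [BKL10].

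Schlenkrich, Griewank and Walther [SGW06, SGW10] introduced the adjoint tangent rank-1 updates, also called adjoint Broyden updates, which use one vector-Jacobian product per step. Their Method (A) is the two-sided rank-1 (TR1) update. Method (B) saves a Jacobian-vector product by using the new residual as adjoint direction. The convergence theory in these papers and in [GSW08] treats the two methods alike and requires a nonsingular $F'(x_*)$. However, one row of [SGW06, Table 2] concerns the extended Powell singular function. There Broyden's method needs 67 iterations, while Newton's method, Method (A) and Method (B) all need exactly 47. This suggests a question that appears not to have been studied: do these updates inherit Newton's rate at singular roots?

The answer separates the two methods. At every simple singular root, Method (A) has Newton's factor and, like Newton's method, a domain of density one, although it evaluates only one Jacobian. For Method (B) the Newton-like regime is unstable. Under an angle condition on $F''(x_*)$, it is replaced by an oscillation of period two whose rate can be computed exactly. The agreement on Powell's function turns out to be a consequence of homogeneity.

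The paper is organized as follows. Section 2.1 states the updates and the assumptions, and Section 2.2 describes one step in scaled variables. Theorem 5 in Section 2.3 treats Method (A). Section 2.4 analyzes the map that governs Method (B), and Section 2.5 derives the rates in Theorem 10 and Corollary 11. Section 3 discusses examples and larger null spaces, and Section 4 lists what remains open.

## 2 Local convergence at simple singular roots

### 2.1 The updates and the singularity

All norms are Euclidean or spectral unless marked otherwise. We write $P[\sigma]=\sigma\sigma^T/\sigma^T\sigma$ and $P[0]=0$.

**Algorithm 1 (Adjoint tangent rank-1 iteration)** *Given $x_0$ and $A_0$, compute for $i=0,1,2,\dots$*

$$s_i=-A_i^{-1}F(x_i),\qquad x_{i+1}=x_i+s_i,\qquad A_{i+1}=A_i+P_i\,(F'(x_{i+1})-A_i),$$

*where $P_i=P[\sigma_i]$ and*

$$\text{(A)}\quad \sigma_i=(F'(x_{i+1})-A_i)s_i\qquad\text{or}\qquad\text{(B)}\quad \sigma_i=F(x_{i+1}).$$

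Method (A) satisfies the direct tangent condition

$$A_{i+1}s_i=F'(x_{i+1})s_i, \tag{1}$$

even if $\sigma_i=0$. The two choices of $\sigma_i$ differ by $O(\|s_i\|^2)$. At a singular root this is the size of $\sigma_i$ itself.

**Assumption 2 (Simple singular root)** *Let $n\ge2$, let $F''$ be Lipschitz continuous near $x_*$, and let $F(x_*)=0$. The null space of $J=F'(x_*)$ is spanned by a vector $v\neq0$. With $Q=\frac12F''(x_*)$, the vector $b=Q(v,v)$ does not lie in the range $Y$ of $J$.*

This assumption holds throughout Section 2. We scale $v$ so that $\|b\|=1$, and define $\ell$ by $\ell\perp Y$ and $\ell^Tb=1$. Then $\Lambda=I-b\ell^T$ projects onto $Y$ along $b$. Let $\gamma\in[0,\pi/2)$ be the angle between $b$ and $\ell$. Thus $\gamma=0$ means $b\perp Y$. We have $\|\ell\|=1/\cos\gamma$, and $|\ell^Tw|\le\|w\|\tan\gamma$ for $w\perp b$, with equality if $n=2$.

We describe a vector $e$ by its coordinates $(y,z)=(Je,\ \ell^TQ(v,e))\in Y\times\mathbb R$, so that $v$ corresponds to $(0,1)$. The error $e_i=x_i-x_*$ has coordinates $(y_i,z_i)$. The matrix $A_i$ acts as

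$$(y,z)\mapsto y+G_iy+zA_iv$$

for a linear map $G_i:Y\to\mathbb R^n$. The corresponding map for $F'(x)$ is denoted by $\Gamma(x)$. It satisfies $\Gamma(x)=O(\|x-x_*\|)$, and the update gives

$$G_{i+1}=(I-P_i)G_i+P_i\Gamma(x_{i+1}). \tag{2}$$

If $x-x_*$ has coordinates with $y=O(z^2)$, Taylor expansion yields

$$F(x)=y+z^2b+O(|z|^3),\qquad F'(x)v=2zb+O(z^2). \tag{3}$$

### 2.2 One step in scaled variables

As in [Red78, DK85], we measure everything in powers of the null space coordinate. Put

$$q_i=\frac{z_{i+1}}{z_i},\quad \eta_i=\frac{y_i}{z_i^2},\quad \psi_i=\frac{y_{i+1}-y_i}{z_i^2},\quad u_i=\frac{A_iv}{z_i}-2b,\quad \delta_i=|z_i|+\|G_i\psi_i\|.$$

Note that $\psi_i=q_i^2\eta_{i+1}-\eta_i$. By (3), $u_i$ is essentially the relative error of $A_i$ in the null direction. We also need the functions

$$h(u)=1+\ell^Tu,\qquad \mu(u)=\frac1{1+h(u)},\qquad \Psi(u)=\frac1{h(u)}\bigl(I-P[u+\mu(u)b]\bigr)b .$$

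**Lemma 3 (One step)** *Let $M>0$, and let $U\subset\mathbb R^n$ be a compact set on which $h\notin\{0,-1\}$. There is a $\delta_*>0$ with the following property. If*

$$u_i\in U,\qquad \|\eta_i\|\le M,\qquad z_i\ne0,\qquad |z_i|+\|G_i\|\le\delta_*, \tag{4}$$

*then $A_i$ is nonsingular, $\psi_i=O(1)$ and $\|G_{i+1}\|\le\|G_i\|+O(|z_i|)$. With $\mu=\mu(u_i)$,*

$$q_i=1-\mu+O(\delta_i),\qquad \eta_{i+1}=\frac{\mu}{(1-\mu)^2}\Lambda u_i+O(\delta_i). \tag{5}$$

*For Method (A), $u_{i+1}=O(\delta_i)$. For Method (B), $u_{i+1}=\Psi(u_i)+O(\delta_i)$, provided that $u+\mu(u)b\ne0$ on $U$. All constants depend only on $F$, $U$ and $M$.*

**Proof:** By (3), the equation $A_is_i=-F(x_i)$, divided by $z_i^2$, reads

$$\psi_i+G_i\psi_i-(1-q_i)(u_i+2b)=-(\eta_i+b)+O(|z_i|). \tag{6}$$

The map $(\psi,m)\mapsto\psi-m(u+2b)$ on $Y\times\mathbb R$ has a uniformly bounded inverse for $u\in U$, because $\ell^T(u+2b)=1/\mu(u)\ne0$. This persists after adding $G_i\psi$ if $\delta_*$ is small. Hence $A_i$ is nonsingular, $\psi_i$ and $q_i$ are bounded, and $\delta_i=O(\delta_*)$.

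Applying $\ell^T$ to (6) gives $1-q_i=\mu+O(\delta_i)$. In particular, $q_i$ and $1-q_i$ are bounded away from zero. Applying $\Lambda$ gives $\eta_i+\psi_i=\mu\Lambda u_i+O(\delta_i)$. This proves (5). The bound for $G_{i+1}$ follows from (2).

For Method (A), condition (1) yields

$$A_{i+1}v=F'(x_{i+1})v+\frac{z_i}{1-q_i}\bigl(G_{i+1}-\Gamma(x_{i+1})\bigr)\psi_i .$$

By (2), the last term is $O(|z_i|\delta_i)$. Together with (3) this gives $u_{i+1}=O(\delta_i)$.

For Method (B), we use (3), (5) and $\mu\,\ell^Tu_i=1-2\mu$ to obtain

$$F(x_{i+1})/z_i^2=\mu\Lambda u_i+(1-\mu)^2b+O(\delta_i)=\mu(u_i+\mu b)+O(\delta_i).$$

Thus $P_i=P[u_i+\mu b]+O(\delta_i)$. From $A_{i+1}v=F'(x_{i+1})v+(I-P_i)(A_i-F'(x_{i+1}))v$ we get

$$u_{i+1}=\frac1{1-\mu}\bigl(I-P[u_i+\mu b]\bigr)(u_i+2\mu b)+O(\delta_i)=\Psi(u_i)+O(\delta_i). \qquad\square$$

A general starting point does not satisfy $y_0=O(z_0^2)$. As in [Gri80], the first step takes care of this. For a direction $d$ define

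$$\beta(d)=\frac{\ell^TQ(d,d)}{2\,\ell^TQ(v,d)},\qquad \hat s=\beta(d)v-d,\qquad \hat u(d)=-\frac2{\beta(d)}\bigl(I-P[Q(\hat s,\hat s)]\bigr)Q(\hat s,v).$$

Let $D$ be the set of unit vectors $d$ for which $\ell^TQ(v,d)$, $\beta(d)$ and $Q(\hat s,\hat s)$ are nonzero and $h(\hat u(d))\notin\{0,-1\}$. These conditions require finitely many homogeneous rational functions to be nonzero. They hold at $\pm v/\|v\|$, where $\hat u=0$. Hence $D$ is open and has full measure in the sphere.

**Lemma 4 (First step)** *Let $x_0=x_*+\rho d$ and $A_0=F'(x_0)$. For both methods, uniformly for $d$ in compact subsets of $D$ and small $\rho>0$, the first step is well defined and*

$$z_1=\rho\beta(d)+O(\rho^2),\qquad \eta_1=O(1),\qquad G_1=O(\rho),\qquad u_1=\hat u(d)+O(\rho).$$

**Proof:** We have $G_0=O(\rho)$ and $A_0v=2\rho Q(d,v)+O(\rho^2)$. Moreover, $A_0e_1=F'(x_0)e_0-F(x_0)=\rho^2Q(d,d)+O(\rho^3)$. In the unknowns $\tilde y=y_1/\rho^2$ and $\tilde z=z_1/\rho$ this reads

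$$\tilde y+G_0\tilde y+\tilde z\,\bigl(2Q(d,v)+O(\rho)\bigr)=Q(d,d)+O(\rho).$$

Since $\ell^TQ(d,v)\neq0$, the system has a unique bounded solution, and $\tilde z=\beta(d)+O(\rho)$. Thus $s_0=\rho\hat s+O(\rho^2)$.

Up to $O(\rho^3)$, the direction $\sigma_0$ equals $2\rho^2Q(\hat s,\hat s)$ for (A) and $\rho^2Q(\hat s,\hat s)$ for (B). Finally,

$$A_1v=F'(x_1)v-(I-P_0)\bigl(2\rho Q(\hat s,v)+O(\rho^2)\bigr).$$

The remaining claims follow from (2) and (3). □

A *starlike domain* is an open set that contains $x_*+\lambda(x-x_*)$, $0<\lambda<1$, along with each of its points $x$. Its *density* is the limit of the fraction that it occupies in small balls around $x_*$. Suppose that a property of $x_*+\rho d$ holds for all small $\rho>0$, uniformly on compact subsets of an open set $D'$ of unit vectors. Exhausting $D'$ by compact sets shows that the property holds on a starlike domain whose density is the normalized measure of $D'$.

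### 2.3 Convergence with the TR1 update

**Theorem 5 (Newton's rate for Method (A))** *Suppose that Assumption 2 holds. There is a starlike domain of density one such that, for every $x_0$ in it and $A_0=F'(x_0)$, Method (A) is well defined and converges to $x_*$ with*

$$\frac{\|e_{i+1}\|}{\|e_i\|}=\frac12+O(\|e_i\|),\qquad \|x_i+2s_i-x_*\|=O(\|e_i\|^2). \tag{7}$$

*The same holds for all initial data $x_0,A_0$ that satisfy (4), with $\delta_*$ sufficiently small in terms of $F$, $U$ and $M$.*

**Proof:** We begin with the last claim. Let $U_0$ be a closed ball around $0$ on which $|\mu-\frac12|\le\frac1{20}$. Enlarge $M$ so that $\|\mu(1-\mu)^{-2}\Lambda u\|\le M-1$ on $U\cup U_0$, and apply Lemma 3 to this union. For small $\delta_*$, induction gives

$$u_i\in U_0,\qquad\|\eta_i\|\le M,\qquad 0.4\le q_i\le0.6,\qquad |z_i|+\|G_i\|=O(\delta_*)\qquad(i\ge1).$$

Here the last bound holds because the increments of $\|G_i\|$ are dominated by a geometric series. In particular, $x_i\to x_*$.

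By (5) and $u_i=O(\delta_{i-1})$, we have $\eta_{i+1}=O(\delta_i+\delta_{i-1})$. Since $\|\psi_i\|\le\|\eta_{i+1}\|+\|\eta_i\|$, it follows that

$$\delta_i\le|z_i|+O(\delta_*)(\delta_i+\delta_{i-1}+\delta_{i-2})\qquad(i\ge3).$$

For small $\delta_*$, the quotients $\bar\delta_i=\delta_i/|z_i|$ therefore satisfy $\bar\delta_i\le2+\frac12\max\{\bar\delta_{i-1},\bar\delta_{i-2}\}$, so they are bounded. Hence $u_i$ and $\eta_i$ are $O(|z_i|)$. By (5), $z_{i+1}=z_i/2+O(z_i^2)$ and $y_i=O(|z_i|^3)$, which gives (7).

Now let $d$ range over a compact subset of $D$. By Lemma 4, condition (4) holds at $i=1$ for small $\rho$, with $U$ a small compact neighborhood of the values $\hat u(d)$. Since $D$ has full measure, the first claim follows. □

The second estimate in (7) shows that the classical device of doubling a Newton step [Gri85] carries over to the TR1 update. It yields approximations with r-factor at most $1/4$ at no further cost.

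### 2.4 The limit map of the residual variant

By Lemma 3, Method (A) resets $u_i$ to nearly zero in every step, whereas Method (B) iterates $\Psi$. From now on we assume $\tan\gamma\le1$. We write $u=\xi b+w$ with $w\perp b$, and put

$$K=\{u:\ \|u-b\|\le21/20\}.$$

**Lemma 6 (Invariant ball)** *On $K$ we have $\frac12<h<\frac72$, $\ \xi+\mu>\frac16$ and $\|\Psi(u)-b\|\le1$. Moreover $\Psi(u)=\xi'b+w'$ with*

$$w'=-\theta(u)\,w,\qquad \xi'=\frac{\|w\|}{\xi+\mu}\|w'\|,\qquad \theta(u)=\frac{\xi+\mu}{h\,\|u+\mu b\|^2}>0. \tag{8}$$

**Proof:** We have $|h-2|=|\ell^T(u-b)|\le\frac{21}{20}\sqrt2<\frac32$. Hence $\xi+\mu>-\frac1{20}+\frac29>\frac16$. With $P=P[u+\mu b]$,

$$\|\Psi(u)-b\|^2=1-(2h^{-1}-h^{-2})\|(I-P)b\|^2\le1 .$$

Formula (8) follows by inserting $u+\mu b=(\xi+\mu)b+w$ into the definition of $\Psi$. □

The fixed point $u=0$ corresponds to Newton's rate. It is unstable, since $\theta(0)=2$. The next lemma shows that it also repels perturbed orbits.

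**Lemma 7 (Repulsion)** *There is a $c_0>0$ with the following property. Let $0<c\le c_0$, and let $u_i\in K$ satisfy $\|u_{i+1}-\Psi(u_i)\|\le c/2$ for all $i\ge k$. If $\|w_{k+1}\|\ge c$, then $\|w_i\|\ge c$ for all $i>k$.*

**Proof:** Choose $r>0$ with $\theta(u)\ge\frac32$ for $\|u\|\le r$. Let $\theta_0=\min_K\theta$ and $c_0=\theta_0r/20$. By Lemma 6, $\|\Psi(u)\|\le8\|w'\|$ on $K$.

Suppose that $i>k$ and $\|w_i\|\ge c$. Then $\|u_i\|\le8(\|w_i\|+c/2)+c/2\le13\|w_i\|$. If $\|u_i\|\le r$, we get $\|w_{i+1}\|\ge\frac32c-\frac12c=c$. Otherwise $\|w_{i+1}\|\ge\theta_0r/13-\frac12c\ge c$. □

For $\kappa\ge0$, let $p(\kappa)$ be the unique positive root of

$$(1+\kappa^2)\,p^3+p^2+3p=1. \tag{9}$$

It decreases in $\kappa$, and $0.2939\le p(\kappa)\le0.2956$ for $\kappa\le\frac12$.

**Lemma 8 (The cycle of period two)** *Let $\{u_j\}_{j\in\mathbb Z}\subset K$ satisfy $u_{j+1}=\Psi(u_j)$ and $\inf_j\|w_j\|>0$. Then $\kappa=|\ell^Tw_j|/\|w_j\|$ does not depend on $j$, and $\mu(u_j)<\frac12$ for some $j$. If $\kappa\le\frac12$, then*

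$$(1-\mu(u_j))(1-\mu(u_{j+1}))=p(\kappa)\qquad\text{for all } j.$$

*If $\kappa=0$, the two factors are equal.*

**Proof:** By (8), the vectors $w_j$ are parallel with alternating orientation, and $\xi_j>0$. After a shift of the index, $\ell^Tw_j=\epsilon_j\|w_j\|$ with $\epsilon_j=(-1)^j\kappa$. Put

$$a_j=\xi_j/\|u_j\|^2,\qquad t_j=\|w_j\|/\|u_j\|^2 .$$

These numbers are positive, and $\sup t_j<\infty$. Formula (8) gives $a_{j+1}=h(u_j)$ and $t_{j+1}=a_{j+1}(\xi_j+\mu(u_j))/\|w_j\|$. Omitting the index $j$, and marking $j+1$ by a prime, we obtain

$$a'=1+\frac{a+\epsilon t}{a^2+t^2},\qquad t'=r\Bigl(t+\frac{a(1+a+a')}t\Bigr),\qquad r=\frac{a'}{1+a'}=1-\mu(u_j). \tag{10}$$

Thus $a_j>1$ for odd $j$, which proves the claim on $\mu$. Now let $\kappa\le\frac12$.

*Step 1: a periodic solution.* With $p=p(\kappa)$, define

$$t_*=\frac1{\sqrt{p(1-p)}},\qquad S=\frac{1-p}p,\qquad a_\pm=\frac{S\pm\kappa pt_*}2 .$$

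Equation (9) is equivalent to $(1-p)^3-\kappa^2p^3=4p^2$, so $a_+a_-=1/(1-p)$. Hence $Sa_+a_-=1+S=1/p$ and $t_*^2=a_+a_-(1+S)$.

Let $(a,a',\epsilon)$ be $(a_-,a_+,\kappa)$ or $(a_+,a_-,-\kappa)$. The formula for $t_*^2$ shows that the second equation of (10) holds with $t=t'=t_*$. It also gives $a^2+t_*^2=Sa(1+a')$, and therefore

$$(a'-1)(a^2+t_*^2)=(1+S)a'-Sa=a+(1+S)(a'-a)=a+\epsilon t_* .$$

Thus (10) has the solution $(a_j^*,t_*)$, with $a_j^*=a_+$ for odd $j$ and $a_j^*=a_-$ for even $j$. Along it, the product of two successive values of $r$ is $a_+a_-/(1+S+a_+a_-)=p$. The bounds on $p$ give

$$2.19\le t_*\le2.2,\qquad S\le2.41,\qquad 1.02\le a_-\le1.21,\qquad a_-\le a_+\le1.37 .$$

It remains to show that the given orbit equals this solution.

*Step 2: a priori bounds.* Polar coordinates for $(a,t)$ and the arithmetic-geometric mean inequality yield

$$\frac{1-\sqrt{1+\epsilon^2}}{2a}\le a'-1\le\frac{\epsilon+\sqrt{1+\epsilon^2}}{2t},\qquad t'\ge m(a,a'):=2r\sqrt{a(1+a+a')} .$$

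The function $m$ increases in both arguments. Starting from $a_j>1$ for odd $j$, we obtain successively:

1. $a_j\ge0.94$ for even $j$.
2. $t_j\ge\min\{m(0.94,1),\,m(1,0.94)\}\ge1.66$ for all $j$.
3. $a_j\le1.49$ for odd $j$ and $a_j\le1.31$ for even $j$. Hence $0.484\le r\le0.6$.
4. $t'\le0.6\,t+3.3/t$. The right side is convex, is less than $3$ at $t=1.66$, and is less than $t$ for $t\ge3$. Since $\sup t_j<\infty$, it follows that $t_j\le3$.
5. $a_j\ge1+0.94/(0.94^2+9)\ge1.095$ for odd $j$.
6. $t_j\ge\min\{m(0.94,1.095),\,m(1.095,0.94)\}\ge1.76$ for all $j$.

*Step 3: contraction.* Let $D_a=\sup|a_j-a_j^*|$ and $D_t=\sup|t_j-t_*|$. In complex notation, $a'-1=\mathrm{Re}\,\frac{1+\mathrm i\epsilon}{a+\mathrm it}$. Since $|a+\mathrm it|\ge1.99$ and $|a^*+\mathrm it_*|\ge2.41$,

$$D_a\le\frac{\sqrt5/2}{1.99\cdot2.41}\sqrt{D_a^2+D_t^2},\qquad\text{so}\qquad D_a\le0.24\,D_t .$$

For $t'$, the second equation of (10) gives the identity

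$$t'-t_*=\Bigl(r-(1-r)\frac{t_*}t\Bigr)(t-t_*)+\frac{c_1(a-a^*)+c_2(a'-a'^*)}t,$$

where $c_1=a'+r(a+a^*)$ and $c_2=a^*+(1-r)a^*S$. For either parity of $j$, the bounds above give

$$c_1+c_2\le a'+a^*+\max\{a+a^*,\,a^*S\}\le6 .$$

Thus $|t'-t_*|\le\bigl(|r-(1-r)t_*/t|+1.44/t\bigr)D_t$. Depending on the sign inside the modulus, the bracket is at most

$$0.6+\frac{1.44-0.4\cdot2.19}{1.76}<0.93\qquad\text{or}\qquad\frac{0.516\cdot2.2+1.44}{1.76}-0.484<0.98 .$$

Hence $D_t\le0.98\,D_t$, and so $D_t=D_a=0$. □

### 2.5 Convergence with the residual variant

To transfer these results to Method (B), we must show that $\delta_i\to0$. This is not immediate, because $G_i$ need not tend to zero. The proof combines the argument behind the transposed Dennis-Moré property [SGW06, Lemma 11] with the sign change in (8).

**Lemma 9 (Vanishing perturbation)** *Let $\tan\gamma\le1$ and $M>0$. If (4) holds at some index with $U=K$ and $\delta_*$ sufficiently small, then Method (B) is well defined. From that index on, $u_i\in K$, $\ \frac14\le q_i\le\frac45$, the $\eta_i$ are uniformly bounded, and $\delta_i=O(\delta_*)$. Moreover, $\delta_i\to0$.*

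**Proof:** By Lemma 6, $\Psi$ maps $K$ into its interior, and $\frac13<1-\mu<\frac79$ on $K$. All claims but the last follow from Lemma 3 by the induction used for Theorem 5. This induction also gives $\|G_i\|=O(\delta_*)$.

By (2), in the Frobenius norm,

$$\|G_{i+1}\|_F^2=\|G_i\|_F^2-\|P_iG_i\|_F^2+\|P_i\Gamma(x_{i+1})\|_F^2 .$$

The last terms are summable. Therefore $P_iG_i\to0$ and $G_{i+1}-G_i\to0$.

Suppose that $G_i\psi_i$ stays away from zero along a sequence of indices $i_k$. By a diagonal argument we may assume that $u$, $\eta$, $\psi$, $q$ and $G$ at the indices $i_k+j$ converge for every $j\in\mathbb Z$. Call the limits $\bar u_j$, $\bar\eta_j$, $\bar\psi_j$, $\bar q_j$ and $G$. The last one does not depend on $j$. Let $\Pi$ be the orthogonal projector onto the range of $G$.

By (3), $P_i-P[\eta_{i+1}+b]\to0$. Hence $P_iG_i\to0$ implies

$$\Pi(\bar\eta_j+b)=0\qquad\text{for all }j .$$

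The difference $A_{i+1}v-A_iv$ lies in the range of $P_i$, so $\Pi(\bar u_j+2b)=\bar q_j\,\Pi(\bar u_{j+1}+2b)$. Since the $\bar u_j$ are bounded and $\bar q_j\le\frac45$, iterating this relation gives $\Pi(\bar u_j+2b)=0$. We now apply $\Pi$ to the limit of (6) and use $\bar\psi_j=\bar q_j^2\bar\eta_{j+1}-\bar\eta_j$. This yields

$$G\bar\psi_j=-\Pi\bar\psi_j=-(1-\bar q_j^2)\,\Pi b . \tag{11}$$

Equivalently, $G\bar\eta_j-\Pi b=\bar q_j^2(G\bar\eta_{j+1}-\Pi b)$. Iterating again gives $G\bar\eta_j=\Pi b$ for all $j$.

On the other hand, (8) and $\Lambda b=0$ imply $\Lambda u_{i+1}=-\theta(u_i)\Lambda u_i+O(\delta_i)$. By (5), there are bounded numbers $\vartheta_i>0$ with

$$\eta_{i+2}+\vartheta_i\eta_{i+1}=O(\delta_i+\delta_{i+1}).$$

Passing to the limit and using (11), we find $\|\bar\eta_2+\bar\vartheta\bar\eta_1\|\le C\|\Pi b\|$. Here $\bar\vartheta\ge0$, and $C$ is independent of $\delta_*$. Applying $G$ gives

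$$(1+\bar\vartheta)\|\Pi b\|\le C\|G\|\,\|\Pi b\| .$$

For small $\delta_*$ we have $C\|G\|<1$, and thus $\Pi b=0$. Then $G\bar\psi_0=0$ by (11), a contradiction. □

**Theorem 10 (Rate of Method (B))** *Suppose that Assumption 2 holds and $\tan\gamma\le1$. There are a $\rho_0>0$ and an open neighborhood $D_0$ of $\pm v/\|v\|$ in the unit sphere with the following properties. For every $x_0$ in the sector*

$$W=\{x_*+\rho d:\ d\in D_0,\ 0<\rho<\rho_0\}$$

*and $A_0=F'(x_0)$, Method (B) is well defined and converges q-linearly to $x_*$. Exactly one of the following alternatives occurs.*

*(i) $u_i\to0$ and $\|e_{i+1}\|/\|e_i\|\to\frac12$.*

*(ii) $\liminf\|w_i\|>0$ and $\limsup\|e_{i+1}\|/\|e_i\|>\frac12$.*

*If the values of $F''(x_*)$ are not all multiples of $b$, then (ii) holds on a starlike domain in $W$ that has the same density as $W$.*

*If (ii) holds and $\tan\gamma\le\frac12$, then*

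$$\frac{\|e_{i+2}\|}{\|e_i\|}-p(\kappa_i)\to0,\qquad\text{where}\quad \kappa_i=\frac{|\ell^Tw_i|}{\|w_i\|}\in[0,\tan\gamma]. \tag{12}$$

**Proof:** Choose $D_0$ with closure in $D$ and with $\|\hat u\|\le\frac1{40}$ on $D_0$. By Lemma 4, Lemma 9 applies from $i=1$ on if $\rho_0$ is small. Since $y_i=O(z_i^2)$, we have

$$\|e_{i+1}\|/\|e_i\|=q_i+O(|z_i|).$$

This proves q-linear convergence. Furthermore, $u_{i+1}-\Psi(u_i)\to0$ and $q_i-(1-\mu(u_i))\to0$.

If $w_i\to0$, then $\Psi(u_i)\to0$ by (8), and (i) holds. Otherwise there is a $c\in(0,c_0]$ with $\|w_i\|\ge c$ infinitely often. By Lemma 7, this inequality then holds for all large $i$.

In the latter case, every sequence of indices tending to infinity has a subsequence $i_k$ along which $u_{i_k+j}$ converges for all $j\in\mathbb Z$. The limits form an orbit to which Lemma 8 applies. This gives (ii). If $\tan\gamma\le\frac12$, it also gives $q_{i_k}q_{i_k+1}-p(\kappa_{i_k})\to0$. The original sequence of indices was arbitrary, so (12) follows.

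It remains to prove the density statement. Let $\hat w(d)$ be the component of $\hat u(d)$ orthogonal to $b$, and let $d$ range over a compact subset of $D_0$ on which $\hat w\ne0$. By Lemma 4 and (8), $\|w_2\|$ is bounded below as $\rho\to0$. By Lemma 9, $\sup_{i\ge1}\delta_i=O(\rho)$. Lemma 7 therefore yields (ii) for all small $\rho$. Since $\hat w$ is rational and homogeneous of degree zero, it suffices to show that it does not vanish identically near $v$.

Suppose that it does. Then $\hat u(d)$ is parallel to $b$ and orthogonal to $Q(\hat s,\hat s)$. For $d$ near $v$ we have $b^TQ(\hat s,\hat s)\neq0$, and hence $\hat u(d)=0$. This means that $Q(\hat s,v)$ is parallel to $Q(\hat s,\hat s)$.

Let $V=\{x:\ell^TQ(v,x)=0\}$. For $d=v+x'$ with small $x'\in V$, the vector $\hat s$ is a multiple of $v+x$, where $x=x'/(1-\beta(d))$. The map $x'\mapsto x$ has derivative $2I$ at $0$, so $x$ ranges over a neighborhood of $0$ in $V$. Determining the factor of proportionality by applying $\ell^T$, we obtain

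$$b+2Q(v,x)+Q(x,x)=\bigl(1+\ell^TQ(x,x)\bigr)\bigl(b+Q(v,x)\bigr).$$

The linear terms give $Q(v,x)=0$, and the quadratic terms give $Q(x,x)=(\ell^TQ(x,x))\,b$. Thus all values of $Q$ are multiples of $b$, contrary to the hypothesis. □

**Corollary 11 (Explicit factors)** *Let alternative (ii) of Theorem 10 hold, and let $\tan\gamma\le\frac12$.*

*(a) All limit points of $\|e_i\|^{1/i}$ lie in $[0.542,\,0.544]$.*

*(b) If $n=2$, then $\|e_{i+2}\|/\|e_i\|\to p(\tan\gamma)$.*

*(c) If $\gamma=0$, then for every $n\geq 2$ the quotient $\|e_{i+1}\|/\|e_i\|$ converges to the real root $q=0.5436\ldots$ of*

$$q^3+q^2+q=1 .$$

**Proof:** Part (a) follows from (12) and the bounds on $p$. For $n=2$ we have $\kappa_i=\tan\gamma$, which gives (b). For $\gamma=0$, the last statement of Lemma 8 shows that $q_i\to\sqrt{p(0)}$. Squaring $q(1+q^2)=1-q^2$ shows that $q^2$ solves (9) with $\kappa=0$. □

## 3 Examples and larger null spaces

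### 3.1 A planar example and Powell's function

Consider $F(y,z)=(y+yz,\ z^2)$ with $x_*=0$. Here $b=(0,1)^T$ and $\gamma=0$, and the values of $F''(0)$ span $\mathbb R^2$. Table 1 lists the asymptotic factors for starting points near the $z$-axis and $A_0=F'(x_0)$. The entry for Method (B) holds on the domain of relative density one from Theorem 10. All entries are theoretical values.

Table 1: Asymptotic factors for $F(y,z)=(y+yz,\,z^2)$

| | Newton | Method (A) | Method (B) | Broyden [DK85] |
|---|---|---|---|---|
| equation for $q$ | $2q=1$ | $2q=1$ | $q^3+q^2+q=1$ | $q^2+q=1$ |
| factor $q$ | 0.5 | 0.5 | 0.544 | 0.618 |
| steps per decimal digit | 3.32 | 3.32 | 3.78 | 4.78 |

The equal iteration counts in [SGW06, Table 2] have a more special cause.

**Proposition 12 (Split homogeneous systems)** *Suppose that $F(y,z)=(y,\Phi(z))$ in suitable linear coordinates of the domain, where $\Phi$ is a homogeneous polynomial map of degree $m\ge2$. Let $\Phi'(z_0)$ be nonsingular and $A_0=F'(x_0)$. Then Newton's method and Methods (A) and (B) all generate $x_i=(0,\lambda^iz_0)$ for $i\ge1$, where $\lambda=1-1/m$.*

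**Proof:** Let $P=P[\Phi(z_0)]$. We show by induction that $z_i=\lambda^iz_0$ and

$$A_i=\mathrm{diag}\bigl(I,\ (I-P+\lambda^{i(m-1)}P)\,\Phi'(z_0)\bigr).$$

This matrix is nonsingular. By Euler's identity $\Phi'(z_0)z_0=m\Phi(z_0)$, the step is $s_i=(-y_i,-z_i/m)$, which is also Newton's step. For both methods, $\sigma_i$ is a nonzero multiple of $(0,\Phi(z_0))$. Since $\Phi'(z_{i+1})=\lambda^{(i+1)(m-1)}\Phi'(z_0)$, the update gives the formula for $A_{i+1}$. □

Each block of the extended Powell singular function [MGH81] has the components

$$x_1+10x_2,\qquad\sqrt5\,(x_3-x_4),\qquad(x_2-2x_3)^2,\qquad\sqrt{10}\,(x_1-x_4)^2 .$$

The four linear forms are independent, and the last two are nonzero at the standard starting point $(3,-1,0,1)$. Up to the order of the equations, Proposition 12 applies. Thus the three methods have identical iterates in exact arithmetic.

### 3.2 The effect of a cubic term

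Proposition 12 allows null spaces of any dimension. Nevertheless, Newton's convergence along a ray is not inherited in general, even by the TR1 update.

**Theorem 13 (Loss of directional convergence)** *Let $F(x)=Q(x,x)+T(x,x,x)$, where $Q$ is symmetric bilinear and $T$ is symmetric trilinear. Suppose that $Q(d,\cdot)$ is nonsingular and that $T(d,d,d)$ is not a multiple of $Q(d,d)$. Let $x_0=\rho d$ and $A_0=F'(x_0)$. There is an $\alpha>0$ such that the following holds for all small $\rho>0$. Newton's iterates converge to $0$ with factor $\frac12$, and their angle with $d$ is $O(\rho)$. Method (A) produces an iterate whose angle with $d$ is at least $\alpha$.*

**Proof:** In a cone around $d$, a Newton step maps a small $x$ to

$$\tfrac12x+\tfrac12F'(x)^{-1}T(x,x,x)=\tfrac12x+O(\|x\|^2).$$

The changes of direction thus sum to $O(\rho)$, which proves the first claim.

Method (A) is invariant under linear changes of variables [SGW06, Section 2.4] and under multiplication of $F$ by a scalar. After rescaling $d$, $\rho$ and $T$, we may therefore assume that

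$$2Q(d,\cdot)=I,\qquad\|d\|=1,\qquad x_0=d,\qquad F(x)=Q(x,x)+\rho T(x,x,x),$$

and that the component $c$ of $T(d,d,d)$ orthogonal to $d$ has norm one. In this proof we write $x_i=z_id+y_i$ and $s_i=-m_i(d+\pi_i)$ with $y_i,\pi_i\perp d$. We denote by $B_i$ the restriction of $A_i-I$ to $d^\perp$.

*The first steps.* For $\rho=0$ we have $x_i=2^{-i}d$, $A_i=I-(1-2^{-i})dd^T$ and $\sigma_i\ne0$. Hence any fixed number of steps depends smoothly on $\rho$. Let dots denote derivatives at $\rho=0$. By (1),

$$A_i(\pi_i-\pi_{i-1})=F(x_i)/m_i-F'(x_i)(d+\pi_{i-1})\qquad(i\ge1).$$

Differentiating the component orthogonal to $d$, and the relation $y_{i+1}=y_i-m_i\pi_i$, gives

$$\dot\pi_i-\dot\pi_{i-1}=\dot y_i-2^{-i}\dot\pi_{i-1}-4^{-i}c,\qquad\dot y_{i+1}=\dot y_i-2^{-i-1}\dot\pi_i .$$

The initial Newton step gives $\dot\pi_0=-c$ and $\dot y_1=c/2$. It follows that $\dot y_i-2^{-i}\dot\pi_{i-1}=M_ic$, where

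$$M_1=1,\qquad M_{i+1}=(1-2^{-i})M_i+8^{-i}.$$

Thus $\frac14\le M_i\le1$ and $\|\dot\pi_{i-1}\|\le i$. For every sufficiently large fixed $k$ and all small $\rho$, we obtain

$$\tfrac15\rho\le\|y_k\|\le\tfrac32\rho,\qquad\|\pi_{k-1}\|\le2k\rho,\qquad 0<z_k\le0.6^k,\qquad B_k=O(\rho). \tag{13}$$

*The later steps.* For a large constant $L$, suppose that

$$\|y_i\|\le2\rho,\qquad z_i\|\pi_{i-1}\|\le\rho,\qquad\|B_i\|\le\tfrac14,\qquad L\rho\le z_i\le1 . \tag{14}$$

The following constants depend only on $Q$ and $T$. We have $F'(x_i)=z_iI+O(\rho)$ and $F(x_i)=\frac12z_i^2d+O(\rho z_i)$. By (1), $A_i(d+\pi_{i-1})=z_id+O(\rho)$. Write the unknown step as

$$s_i=-(\tfrac12z_i+\rho\nu)(d+\pi_{i-1})-\rho z_i\chi,\qquad\nu\in\mathbb R,\quad\chi\perp d .$$

Then $A_is_i=-F(x_i)$ becomes $\nu\,(d+O(1/L))+\chi+B_i\chi=O(1)$. For large $L$ this system has a unique solution, and the solution is bounded. Hence $A_i$ is nonsingular, $m_i=\frac12z_i+O(\rho)$ and $\pi_i-\pi_{i-1}=O(\rho)$.

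Consequently $\sigma_i=F'(x_{i+1})s_i+F(x_i)=\frac14z_i^2d+O(\rho z_i)$, so the restriction of $P_i$ to $d^\perp$ is $O(\rho/z_i)$. On $d^\perp$ we have $B_{i+1}=(I-P_i)B_i+P_i(F'(x_{i+1})-I)$. Altogether, for some $C\ge2$,

$$0.4\le z_{i+1}/z_i\le0.6,\qquad\|\pi_i-\pi_{i-1}\|\le C\rho,\qquad\|B_{i+1}\|\le\|B_i\|+C\rho/z_i .$$

Fix $L\ge20C$, and then fix $k$ so large that $C\sum_{i\ge k}i\,0.6^{i-1}\le\frac1{10}$. We start from (13) and proceed by induction as long as $z_i\ge L\rho$. This gives

$$\|\pi_i\|\le C(i+1)\rho,\qquad\|y_{i+1}-y_k\|\le\tfrac1{10}\rho,\qquad\|B_{i+1}\|\le\|B_k\|+2.5\,C/L .$$

Thus the first three conditions in (14) are maintained. At the first index with $z_i<L\rho$, we have $z_i>0$ and $\|y_i\|\ge\rho/10$. The tangent of the angle between $x_i$ and $d$ is then at least $1/(10L)$. □

## 4 Conclusion

At a simple singular root, the TR1 update started with the exact Jacobian converges with Newton's factor $1/2$ on a starlike domain of density one. It needs no further Jacobian. The Jacobian-vector product that distinguishes it from the residual variant is dispensable for the known results at regular roots, but here it changes the rate. Under the hypotheses of Theorem 10 and for $\tan\gamma\le\frac12$, the residual variant typically settles into a cycle of period two with a factor of about $0.54$ per step. For $\gamma=0$ this factor is the reciprocal of the tribonacci constant.

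Several cases remain open. For Method (B), we have not determined the exact rate for $\frac12<\tan\gamma\le1$. We have proved no convergence result for $\tan\gamma>1$ or for starting points outside the sector $W$. For larger null spaces, Theorem 13 shows that the TR1 iterates can leave the cone in which Newton's method converges, but it does not decide whether they converge afterwards.
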